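# How Nearly Can an Estimated Surrogate Satisfy the Prentice Definition?

Claude

*Autonomous unpublished manuscript*

**Summary:** A surrogate learned in one randomized trial is meant to replace the clinical outcome in a later trial. Price, Gilbert, and van der Laan (2018) showed that the best predictor of the outcome satisfies the Prentice definition exactly. We ask how nearly an *estimated* surrogate can satisfy it, and find the exact local minimax answer over all learning algorithms. Suppose that the best predictor has adjusted squared correlation $\rho$ with the outcome, and that the later trial repeats the first with $t$ times as many participants. For every consistent estimator of that predictor, the nominal 5% test of no mean effect has worst-case asymptotic false-positive rate at least $2\Phi\{-1.96/\sqrt{1+t(1-\rho)}\}$. A recentred estimator attains this rate and makes the two trials' tests asymptotically independent. The targeted estimator of Price et al. has $(1-\rho)/\rho$ in place of $1-\rho$, and is minimax when the marker distribution may drift between trials. We obtain the whole trade-off between predictive strength and validity, also for Prentice's null hypothesis of equal outcome distributions. For that null the best surrogate is in general a discounted sum of alternating conditional expectations. It can be learned by least squares, and against local tilts of the outcome it yields a test as powerful as any based on both trials' data.

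**Keywords:** Alternating conditional expectations; Local asymptotic minimax bound; Optimal surrogate; Prentice definition; Replication; Type I error

## 1. Introduction

Investigators who have completed a randomized trial often wish to publish a formula that turns early measurements into an endpoint for later trials. Prentice (1989) called such an endpoint valid if a test of no treatment effect on it is also a valid test of no effect on the clinical outcome. Price, Gilbert, and van der Laan (2018) found that validity costs nothing at the population level. Their optimal surrogate, the conditional mean of the outcome given covariates, treatment and markers, is the best predictor and has the same average treatment effect as the outcome. They proposed a targeted estimator of it, and observed that a consistent estimator satisfies the Prentice definition approximately.

The size of the approximation error matters, because a later trial can detect a spurious effect of order $n^{-1/2}$ left in the formula by a trial of size $n$. We therefore ask what the smallest attainable spurious effect is, for an endpoint that predicts the outcome with a given accuracy, and which endpoint attains it.

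In Section 2 we formulate this question for two null hypotheses and two designs of the later trial. In Section 3 we prove a lower bound that holds for every algorithm, including randomized algorithms and those whose output does not converge. In Section 4 we evaluate the bound. It is positive unless part of the outcome is already known when the markers are measured. In Section 5 we attain it and show that the resulting tests have the largest possible local power. Section 6 illustrates the size of the effects with figures from the dengue trials analyzed by Price et al., and Section 7 discusses limitations.

### 1.1 Connection to earlier work on learned surrogates

Other learned endpoints include the surrogate index (Athey et al., 2019), optimal marker transformations (Wang et al., 2020, 2022), and plug-in composite endpoints (Margueritte et al., 2026). Parast, Cai, and Tian (2019) build a test for a later study from a regression fitted in an earlier one. Agniel et al. (2023) note that an arm-specific regression reproduces the clinical effect even when the markers are useless. To our knowledge, none of this work bounds the validity of all learned endpoints. Our bound applies to each of these constructions when it is trained on the first trial and full mediation is not assumed.

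Efficient estimation from the pooled data of two samples is well understood (Robins, Rotnitzky, and Zhao, 1994; Chen and Chen, 2000; Kallus and Mao, 2020; Ji, Lei, and Zrnic, 2025). There the output is a number. Here it is a function, and the loss is the true effect on that function. We borrow control variates and the inversion of an information operator from this literature, and for the null of equal means our Theorem 4 recovers known efficiency bounds.

Alternating conditional expectations appear in Breiman and Friedman (1985) and Bickel, Ritov, and Wellner (1991). Their link with Gibbs sampler autocorrelations is due to Liu, Wong, and Kong (1994). Our sample splitting follows Zheng and van der Laan (2011).

## 2. Statistical Formulation of the Validity of an Estimated Surrogate

### 2.1 Endpoints and null hypotheses

Let $O=(W,A,S,Y)$ be a random vector of baseline covariates, binary treatment, markers, and an outcome $Y\in[0,1]$, and put $X=(W,A,S)$. The first trial observes $n$ independent copies of $O$. The future trial independently observes $m$ copies of $X$, where $m/n\to t\in(0,\infty)$. The probability $\pi(W)$ of treatment is known and bounded away from 0 and 1.

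Write $H=(A-\pi)/\{\pi(1-\pi)\}$, so that $H$ is bounded and $|H|\ge1$. The treatment effect on a variable $\varphi$, its efficient variance, and its standardized effect are

$$\theta_P(\varphi)=P(H\varphi),\qquad \sigma_P^2(\varphi)=\min_{b,c}P[H\{\varphi-b(W)\}-c]^2,\qquad \Delta_P(\varphi)=\frac{\theta_P(\varphi)}{\sigma_P(\varphi)}.\tag{1}$$

We consider two null hypotheses, each of the form $\theta_P(f)=0$ for all $f\in\mathcal F$.

- For the *mean null*, $\mathcal F$ consists of the functions $cY+b(W)$ with $b$ bounded. This is the hypothesis $\theta_P(Y)=0$ used by Price et al.
- For the *distributional null*, $\mathcal F$ consists of all bounded $f(W,Y)$. This says that $Y$ is independent of $A$ given $W$, which is Prentice's hypothesis within levels of $W$.

Neither hypothesis restricts the effect of treatment on $S$.

Fix a null distribution $P_0$. Expectations, norms and parameters without a subscript refer to $P_0$. The minimizing $b$ in (1) is $b_\varphi=E(H^2\varphi\mid W)/E(H^2\mid W)$, and the efficient influence curve of $\theta(\varphi)$ is $D_\varphi=H(\varphi-b_\varphi)-\theta(\varphi)$. Assume $\sigma(Y)>0$ and put $y=D_Y/\sigma(Y)$.

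An *endpoint* is a bounded function $\psi$ of $X$ with $\sigma(\psi)>0$. It may also use a random number drawn independently for each participant. Its *strength* is

$$\kappa(\psi)=\langle D_\psi,y\rangle/\sigma(\psi).$$

With equal allocation and no covariates, this is the pooled within-arm correlation of $\psi$ and $Y$.

A *learner* is any sequence of measurable, possibly randomized, rules that produce an endpoint $\hat\psi_n$ from the first trial. It has strength at least $\kappa$ if $P_0^n\{|\kappa(\hat\psi_n)|<\kappa'\}\to0$ for every $\kappa'<\kappa$.

### 2.2 Two projections

Let $\mathcal H$ be the space of square-integrable $h(O)$ with $Eh=0$ and $E(Hh\mid W)=0$. The operator $Ch=E(h\mid X)$ projects $\mathcal H$ onto the subspace $\mathcal E$ of its $X$-measurable members. Let $\mathcal N$ be the closure of $\{D_f:f\in\mathcal F\}$. The projection $\Pi$ of $\mathcal H$ onto $\mathcal N$ is

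$$\Pi h=\langle h,y\rangle y\qquad\text{or}\qquad \Pi h=H\,\frac{E(Hh\mid W,Y)}{E(H^2\mid W,Y)}\tag{2}$$

for the mean and distributional nulls, respectively. These projections, and the projection of $L^2(P_0)$ onto $\mathcal H$, preserve boundedness. Hence bounded functions are dense in $\{h\in\mathcal H:\Pi h=0\}$.

Put $p=Cy$ and $\rho=\|p\|^2$, and assume $\rho>0$. An endpoint of strength at least $\kappa$ gives a member $e=E(D_\psi\mid X)/\sigma(\psi)$ of the convex, weakly compact set

$$\mathcal B(\kappa)=\{e\in\mathcal E:\|e\|\le1,\ \langle e,y\rangle\ge\kappa\}.$$

Since $\langle e,y\rangle=\langle e,p\rangle$, no strength exceeds $\sqrt\rho$. The optimal surrogate $\psi_0=E(Y\mid X)$ has $D_{\psi_0}=\sigma(Y)p$. Thus $\psi_0$ and all its $L^2$-consistent estimators have the maximal strength $\sqrt\rho$.

### 2.3 Replicate and drift designs

For bounded $h\in\mathcal H$, let the future trial have law $P_{n,h}$, with density $1+h/\sqrt n$ relative to $P_0$. This law retains the treatment probability $\pi$. By (1),

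$$\theta_{P_{n,h}}(\varphi)=\theta(\varphi)+\frac{\langle D_\varphi,h\rangle}{\sqrt n},\qquad \left|\frac{\sigma^2_{P_{n,h}}(\varphi)}{\sigma^2(\varphi)}-1\right|\le\frac{\|h\|_\infty}{\sqrt n}.\tag{3}$$

In particular, $P_{n,h}$ satisfies the null exactly if and only if $\Pi h=0$.

For bounded $k\in\mathcal E$, let the first trial have density

$$\left(1+\frac k{\sqrt n}\right)\frac{1+h/\sqrt n}{1+Ch/\sqrt n},\qquad\text{with score }h_1=k+h-Ch.\tag{4}$$

The trials share the law of $Y$ given $X$, and they satisfy the transportability conditions in Theorem 2 of Price et al. In the *replicate design* $k=Ch$, so the two laws coincide. In the *drift design* $k$ is unrestricted. We call $(h,k)$ a *null pair* if $\Pi h=0$.

Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. We measure a learner's departure from the Prentice definition by

$$\mathcal R_\ell=\sup_{(h,k)}\ \limsup_{n\to\infty}\ E_{h,k}\,\ell\{\sqrt n\,\Delta_{P_{n,h}}(\hat\psi_n)\},$$

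where the supremum is over null pairs of the design and the expectation is over the first trial.

The main example is $\ell(x)=\Phi(\sqrt t\,x-z)+\Phi(-\sqrt t\,x-z)$. Under the usual normal approximation, this is the probability that the future trial's two-sided Wald test with critical value $z$ rejects, given the endpoint. For this loss we call $\mathcal R_\ell$ the *false-positive rate*.

## 3. A Lower Bound for Every Learner

For $0<\kappa\le\sqrt\rho$, define

$$\begin{aligned}s_{\rm rep}(\kappa)&=\min\{\|v-e\|:e\in\mathcal B(\kappa),\ v\in\mathcal N\},\\ s_{\rm dr}(\kappa)&=\min\{\|v-e\|:e\in\mathcal B(\kappa),\ v\in\mathcal N,\ e=Cv\}.\end{aligned}\tag{5}$$

The choice $v=\kappa y/\rho$, $e=Cv$ is feasible in both problems, and the minima are attained by weak compactness.

A learner chooses its endpoint after seeing the data, from an infinite-dimensional set. The main step is to find one null direction that moves the effect on *every* sufficiently strong endpoint.

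Fix a design and write $s(\kappa)$ for its constant. The bound below is trivial if $s(\kappa)=0$, so take $0<s<s(\kappa)$. Let $R$ be the identity $I$ in the replicate design and $I-C$ in the drift design. Put

$$\mathcal D(\kappa')=\{e+r:e\in\mathcal B(\kappa'),\ r\in R\mathcal H,\ \|r\|\le s\}.$$

By (5), $\mathcal D(\kappa)$ does not meet $\mathcal N$. The same holds for some $\kappa'<\kappa$. Otherwise, weak subsequential limits of $e$ and $r$ as $\kappa'\uparrow\kappa$ would give a point of $\mathcal D(\kappa)\cap\mathcal N$.

The set $\mathcal D(\kappa')$ is convex and weakly compact, so it is strictly separated from the closed subspace $\mathcal N$. That is, some $h\in\mathcal H$ with $\Pi h=0$ has $\inf_{\mathcal D(\kappa')}\langle\cdot,h\rangle>0$. Minimizing over $r$ gives

$$\inf_{e\in\mathcal B(\kappa')}\langle e,h\rangle>s\|Rh\|.$$

Both sides are continuous in $h$, so we may take $h$ bounded. Choose $k=Ch$ in the replicate design, and $k=\epsilon p$ with $\epsilon>0$ small in the drift design. The score in (4) then satisfies

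$$h_1\ne0,\qquad \inf_{e\in\mathcal B(\kappa')}\langle e,h\rangle>s\|h_1\|.\tag{6}$$

For every real $u$, the pair $(uh,uk)$ is null. Its first-trial law is the member with parameter $u/\sqrt n$ of a one-parameter family. This family is differentiable in quadratic mean at zero, with information $\|h_1\|^2$.

Given a learner of strength at least $\kappa$, set

$$a_n=\sqrt n\,\Delta_{P_0}(\hat\psi_n),\qquad c_n=\langle D_{\hat\psi_n},h\rangle/\sigma(\hat\psi_n),\qquad \hat u_n=-a_n/c_n,$$

with $\hat u_n=0$ if $c_n=0$. These are statistics, since their definitions do not involve $u$. By (3),

$$\sqrt n\,\Delta_{P_{n,uh}}(\hat\psi_n)=\{1+o(1)\}(a_n+uc_n),$$

uniformly in the data. By (6) and contiguity, $|c_n|\ge s\|h_1\|$ with probability tending to one for each $u$. The risk at $u$ is therefore at least

$$E_u\,\ell\{s\|h_1\|(\hat u_n-u)\}-o(1).$$

We now apply the Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 8.11), treating any randomization as an ancillary part of the data. It states that in such a family, with information $i>0$, all estimators and all bowl-shaped losses $\tilde\ell$ satisfy

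$$\sup_{U\text{ finite}}\ \liminf_n\ \max_{u\in U}E_u\,\tilde\ell(\hat u_n-u)\ge E\,\tilde\ell(N/\sqrt i),$$

where $N$ is standard normal. Hence $\mathcal R_\ell\ge E\ell(sN)$. Letting $s\uparrow s(\kappa)$ proves the following.

**THEOREM 1:** *For either null hypothesis and either design, every learner of strength at least $\kappa$ has $\mathcal R_\ell\ge E\,\ell\{s(\kappa)N\}$. In particular, its false-positive rate is at least*

$$2\Phi\left\{-z\big/\sqrt{1+t\,s^2(\kappa)}\right\}.\tag{7}$$

To keep its nominal level, the future trial must therefore multiply its critical value by at least $\sqrt{1+ts^2(\kappa)}$, however the endpoint was learned. This includes endpoints that ignore the treatment label.

## 4. The Trade-off Between Strength and Validity

### 4.1 Evaluation of the bound

The operator $K=C\Pi$ on $\mathcal E$ is self-adjoint, with $0\le K\le I$. For $j\ge1$ and $0\le\gamma<1$, define

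$$\rho_j=\langle p,K^{j-1}p\rangle,\qquad J_\gamma=\sum_{j\ge1}\gamma^j\rho_j,\qquad e_\gamma=(I-\gamma K)^{-1}p,\qquad \kappa_\gamma=\frac{\langle e_\gamma,y\rangle}{\|e_\gamma\|}.$$

Then $\rho_1=\rho$, $\kappa_0=\sqrt\rho$, and $J_\gamma=\gamma\langle e_\gamma,y\rangle$.

For the mean null, $Kp=\rho p$ and so $\rho_j=\rho^j$. For the distributional null with equal allocation, consider the Markov chain that alternately redraws $(A,S)$ given $(W,Y)$ and $Y$ given $X$. By (2), $\rho_j$ is the lag-$j$ autocorrelation of $Y-E(Y\mid W)$ in this chain.

For $e\in\mathcal E$ we have $\|e-\Pi e\|^2=\langle e,(I-K)e\rangle$. The Cauchy–Schwarz inequality in the inner product defined by $I-\gamma K$ gives, for $0<\gamma<1$,

$$\langle e,y\rangle^2\le J_\gamma\left\{\frac{1-\gamma}{\gamma}\|e\|^2+\|e-\Pi e\|^2\right\},\tag{8}$$

with equality exactly for multiples of $e_\gamma$. Thus $s^2_{\rm rep}(\kappa)\ge\kappa^2/J_\gamma-(1-\gamma)/\gamma$. The supremum of these bounds is exact, as three cases show.

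1. If $\kappa=\kappa_\gamma$ for some $\gamma\in(0,1)$, then $e_\gamma/\|e_\gamma\|$ gives equality.
2. If $\kappa=\sqrt\rho$, then $\mathcal B(\kappa)=\{p/\sqrt\rho\}$ and $s^2_{\rm rep}=1-\rho_2/\rho_1$. This is the limit of the bounds as $\gamma\downarrow0$.
3. Otherwise, continuity of $\kappa_\gamma$ gives $\kappa<\kappa_\gamma$ for all $\gamma$. The vector $(\kappa/\kappa_\gamma)e_\gamma/\|e_\gamma\|$ is feasible, and equality in (8) gives $s^2_{\rm rep}\le\kappa^2/J_\gamma$. Now let $\gamma\uparrow1$.

For the mean null, $J_\gamma=\gamma\rho/(1-\gamma\rho)$, and the supremum is $\kappa^2(1-\rho)/\rho$. In the drift problem for that null, $v=cy$ with $c\ge\kappa/\rho$, and $\|v-Cv\|^2=c^2(1-\rho)$.

Finally, either constant in (5) vanishes exactly when $\mathcal B(\kappa)$ meets $\mathcal E\cap\mathcal N=\ker(I-K)$. The spectral theorem shows that the projection of $p$ onto this kernel has squared norm $\rho_\infty=\lim_j\rho_j$. We have proved the following.

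**THEOREM 2:** *For either null hypothesis and $0<\kappa\le\sqrt\rho$,*

$$s_{\rm rep}^2(\kappa)=\sup_{0<\gamma<1}\left\{\frac{\kappa^2}{\sum_{j\ge1}\gamma^j\rho_j}-\frac{1-\gamma}{\gamma}\right\}.$$

*For the mean null,*

$$s^2_{\rm rep}(\kappa)=\kappa^2(1-\rho)/\rho,\qquad s^2_{\rm dr}(\kappa)=\kappa^2(1-\rho)/\rho^2.$$

*In all four cases, $s(\kappa)=0$ if and only if $\kappa^2\le\rho_\infty$.*

Prediction and validity, which agree for the population surrogate, thus conflict for an estimated one. Under the mean null the conflict disappears only if $\rho=1$. Under the distributional null, $\rho_\infty>0$ requires that some function of $(W,Y)$, other than a function of $W$ alone, be determined by $X$. This is a common part in the sense of Gács and Körner (1973). An example is the indicator that the clinical event has already occurred.

### 4.2 The surrogates that solve the trade-off

The direction $e_\gamma$ comes from a least squares problem. For $0<\gamma<1$, let $(\psi_\gamma,f_\gamma)$ minimize

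$$E\,H^2\left[(1-\gamma)\{Y-\psi(X)\}^2+\gamma\{f(W,Y)-\psi(X)\}^2\right]\tag{9}$$

over square-integrable $\psi$ and over $f$ in the $L^2$ closure $\overline{\mathcal F}$. The risk is strongly convex, so the minimizer exists and is unique.

The first normal equation says that $f_\gamma$ is the $H^2$-weighted projection of $\psi_\gamma$ onto $\overline{\mathcal F}$. It implies $b_{f_\gamma}=b_{\psi_\gamma}$ and $D_{f_\gamma}=\Pi D_{\psi_\gamma}$. The second says that

$$\psi_\gamma=E(F_\gamma\mid X),\qquad F_\gamma=(1-\gamma)Y+\gamma f_\gamma.\tag{10}$$

Together they give $D_{\psi_\gamma}=(1-\gamma)\sigma(Y)p+\gamma KD_{\psi_\gamma}$, and hence $D_{\psi_\gamma}=(1-\gamma)\sigma(Y)e_\gamma$. For $\gamma=0$ we take the optimal surrogate $\psi_0$ and its weighted projection $f_0$, and the same identities hold.

By strong convexity, any estimator whose risk (9) tends to the minimum is $L^2$-consistent, so (9) can serve as the loss of a super-learner. Estimators consistent at every $P_0$ exist. List the pairs of rational-valued simple functions on a countable generating algebra, using $f=cY+b(W)$ with rational $c$ and simple $b$ for the mean null. Minimize empirical risk over an initial segment that grows slowly enough for Hoeffding's inequality to give uniform convergence. For $\gamma=0$, fit $\psi_0$ and then its projection in this way on separate halves of the data.

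The direction $e_\gamma$ differs from that of $\psi_0$ for $\gamma>0$ unless $p$ is an eigenvector of $K$. For example, take a binary outcome and the distributional null. Then $\mathcal N$ consists of the functions $c(W)y$, and

$$e_\gamma=\frac{p}{1-\gamma\rho(W)},\qquad \rho(W)=\frac{E(p^2\mid W)}{E(y^2\mid W)}.$$

The surrogate $\psi_\gamma$ gives extra weight to strata in which the markers predict well.

## 5. A Recentred Surrogate Attains the Bound and Loses No Power

### 5.1 Recentring

Take $\psi\in L^2(X)$ and $f\in\overline{\mathcal F}$ with $\theta(\psi)=0$ and $b_\psi=b_f$, so that $H(f-\psi)=D_f-D_\psi$. Divide the first trial into a fixed number $L\ge2$ of equal folds, with empirical measures $\mathbb P^l$. Let $\psi^l$ and $f^l\in\mathcal F$ be bounded estimates computed without fold $l$. Suppose that they converge in probability to $\psi$ and $f$ in $L^2(P_0)$, at any rate. Define

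$$\hat\psi_n=\frac1L\sum_{l=1}^L\Big[\psi^l(X)+A\,\mathbb P^l\{H(f^l-\psi^l)\}\Big]+\lambda\zeta/H.\tag{11}$$

Here $\zeta$ is an independent random sign for each participant. The noise term is needed only to trace the low-strength part of the trade-off. In practice $\lambda=0$.

Direct calculation gives $\theta_P(A)=1$ and $D_A=0$. If the first trial has law $P$, it follows that

$$\theta_P(\hat\psi_n)=\frac1L\sum_l\Big[\theta_P(f^l)+(\mathbb P^l-P)\{H(f^l-\psi^l)\}\Big].\tag{12}$$

The first term in the bracket is exactly zero under the null, which is why no convergence rate is needed.

Assume $\bar\sigma^2=\sigma^2(\psi)+\lambda^2>0$, and put $e=D_\psi/\bar\sigma$ and $v=D_f/\bar\sigma$. The strength of (11) tends to $\langle e,y\rangle$. Let $Z$ be the first trial's efficient Wald statistic for $Y$. Let $Z^*$ be the future trial's one-sample $t$ statistic for $H\{\hat\psi_n-\hat b(W)\}$, where $\hat b$ is an $L^2$-consistent first-trial estimate of $b_\psi$.

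Write $\mathbb G_n$ and $\mathbb G_m^*$ for the two empirical processes centred at $P_0$. Chebyshev's inequality, applied conditionally on the training data, allows each estimated function inside these processes to be replaced by its limit. Markov's inequality and the law of large numbers show that the sample variance in $Z^*$ tends to $\bar\sigma^2$. Under $P_0$, equations (3) and (12) therefore give

$$\begin{aligned}\sqrt n\,\Delta_{P_{n,h}}(\hat\psi_n)&=\mathbb G_n(v-e)+\langle e,h\rangle+o_P(1),\\ Z^*&=\mathbb G_m^*(e+\lambda\zeta/\bar\sigma)+\sqrt t\,\mathbb G_n(v-e)+o_P(1),\\ Z&=\mathbb G_ny+o_P(1).\end{aligned}$$

The log likelihood ratio of the pair $(h,k)$ has linear term $\mathbb G_nh_1+\sqrt t\,\mathbb G_m^*Ch$. In the replicate design $h_1=h$. In the drift design $h_1-h\in\mathcal E$, and we require $e=Cv$. In both cases $\langle v-e,h_1\rangle=\langle v-e,h\rangle$. Le Cam's third lemma now gives, under $(h,k)$,

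$$\sqrt n\,\Delta_{P_{n,h}}(\hat\psi_n)\rightsquigarrow N\big(\langle v,h\rangle,\|v-e\|^2\big),\qquad Z^*\rightsquigarrow N\big(\sqrt t\langle v,h\rangle,\,1+t\|v-e\|^2\big).\tag{13}$$

Moreover, $(Z,Z^*)$ is asymptotically jointly normal with covariance $\sqrt t\langle v-e,y\rangle$. Under a null pair all the means vanish.

We apply (13) to three choices.

First, take a minimizer $(e,v)$ in (5), and set $\psi=e/H$, $f=v/H$ and $\lambda^2=1-\|e\|^2$. With deterministic bounded approximations as estimates, this attains Theorem 1 at the given $P_0$.

Second, take $(\psi_\gamma,f_\gamma)$ and $\lambda=0$. Then $e=e_\gamma/\|e_\gamma\|$ and $v=\Pi e$. This pair solves the replicate problem at strength $\kappa_\gamma$. Also $\langle v-e,y\rangle=0$, because $y\in\mathcal N$.

Third, take $(\psi_0,Y)$ and $\lambda=0$. Then $e=p/\sqrt\rho$ and $v=y/\sqrt\rho$. The targeted estimator $\psi_n^\#$ of Price et al., computed with the known $\pi$, solves $\mathbb P_n\{H(Y-\psi_n^\#)\}=0$. Consequently

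$$\sqrt n\,\theta(\psi_n^\#)=\mathbb G_n\{H(Y-\psi_n^\#)\}.$$

If it is consistent and $H(Y-\psi_n^\#)$ lies in a Donsker class, it has the same expansions as this third choice.

**THEOREM 3:**

*(a) For each null hypothesis, design and $0<\kappa\le\sqrt\rho$, a learner of the form (11) attains the bound of Theorem 1 for every $\ell$.*

*(b) In the replicate design, any consistent estimator of $(\psi_\gamma,f_\gamma)$ attains the bound at strength $\kappa_\gamma$, without knowledge of $P_0$. Its statistic $Z^*$ is asymptotically independent of $Z$.*

*(c) For the mean null and under the conditions just stated, the targeted estimator attains the bound at strength $\sqrt\rho$ in the drift design. In the replicate design, $\sqrt n$ times its standardized effect has limiting variance $(1-\rho)/\rho$, whereas the minimum is $1-\rho$.*

Thus (7) is the exact local minimax false-positive rate.

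For the mean null, $f_0=\rho Y+(1-\rho)b_Y$, and the recipe is simple. Targeting makes the first trial's estimated surrogate effect equal its estimated clinical effect. Recentring with $(\psi_0,f_0)$ makes it equal to *$\rho$ times* that effect, to first order. The expansions above show that

$$Z^*_{\rm targeted}=Z^*_{\rm recentred}+(1-\rho)\sqrt{t/\rho}\;Z+o_P(1).\tag{14}$$

The targeted endpoint therefore carries the first trial's result into the second. Significance in both trials cannot then be counted as independent replication.

### 5.2 The largest attainable power

Let $\tilde Z=Z^*/\sqrt{1+t\|v-e\|^2}$, which is asymptotically standard normal under every null pair. The variances and correlations needed here and below are consistently estimated by their cross-validated sample versions.

Consider alternatives with $\Pi h=\delta y$ and $\delta>0$, under which $Z\rightsquigarrow N(\delta,1)$. For the mean null these are all the local alternatives with a positive effect. For the distributional null they are those in which, to first order, treatment tilts the outcome distribution linearly in $Y$.

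In the replicate design, take $\gamma=t/(1+t)$ and the pair $(\psi_\gamma,f_\gamma)$. Equality in (8) and the limit (13) give $\tilde Z\rightsquigarrow N(\delta\sqrt{J_\gamma},1)$. By independence,

$$T=(Z+\sqrt{J_\gamma}\,\tilde Z)/\sqrt{1+J_\gamma}\ \rightsquigarrow\ N(\delta\sqrt{1+J_\gamma},1).$$

In the drift design with $t\ge1$, take $\gamma=1-1/t$ and the pair $(\psi_\gamma,F_\gamma)$ from (10). Up to a common factor, its vectors are $e_\gamma$ and $v_\gamma=y+\gamma\Pi e_\gamma$, and $Cv_\gamma=e_\gamma$. Since $\|e_\gamma\|^2=\langle v_\gamma,\Pi e_\gamma\rangle$, we have for every $\gamma\in[0,1)$

$$\|v_\gamma-e_\gamma\|^2+(1-\gamma)\|e_\gamma\|^2=\|v_\gamma\|^2-\gamma\|e_\gamma\|^2=\langle v_\gamma,y\rangle=1+J_\gamma.\tag{15}$$

By (13) and (15), the statistic $T=\tilde Z$ again has limit $N(\delta\sqrt{1+J_\gamma},1)$.

To see that no test does better, put $d=v_\gamma-\gamma e_\gamma$. Then

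$$\Pi d=y,\qquad Cd=(1-\gamma)e_\gamma,\qquad d-Cd=v_\gamma-e_\gamma.$$

The function $d$ is bounded. For the mean null this follows from $e_\gamma=p/(1-\gamma\rho)$. For the distributional null, (2) shows that $K$ does not increase $\|e/H\|_\infty$, so the Neumann series for $e_\gamma$ converges uniformly.

Compare the alternative with the null pair obtained by replacing $h$ with $h-\delta d$, keeping $k$ fixed in the drift design. The log likelihood ratio from both trials is asymptotically normal. Its variance is $\delta^2(\|d\|^2+t\|Cd\|^2)$ in the replicate design and $\delta^2(\|d-Cd\|^2+t\|Cd\|^2)$ in the drift design. With the respective choices of $\gamma$, (15) shows that both equal

$$\delta^2\left\{\|d-Cd\|^2+\|Cd\|^2/(1-\gamma)\right\}=\delta^2(1+J_\gamma).$$

The Neyman–Pearson lemma completes the proof of the next result.

**THEOREM 4:** *Let $\gamma=t/(1+t)$ in the replicate design, or $\gamma=1-1/t$ in the drift design with $t\ge1$. Consider any test that uses all data from both trials and has asymptotic level $\alpha$ at every null pair. Its asymptotic power when $\Pi h=\delta y$ is at most*

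$$\Phi\left(\delta\sqrt{1+J_\gamma}-z_{1-\alpha}\right).$$

*The test that rejects for $T>z_{1-\alpha}$ has asymptotic level $\alpha$ and attains this power.*

Under the distributional null, the most powerful surrogate thus depends on the size of the trial that will use it. In the binary example, let $\rho(W)$ be 0.9 and 0.1 on strata carrying 10% and 90% of $\sigma^2(Y)$, and take a replicate with $t=4$. With $\psi_\gamma$, the future trial adds $J_\gamma=0.335$ times the first trial's information. With the best recentring of $\psi_0$, it adds $t\rho/\{1+t(1-\rho_2/\rho)\}=0.240$ times.

### 5.3 A future trial in a different population

Suppose now that the first trial is centred at $\bar P_0$, where $dP_0/d\bar P_0=\omega(X)$ is bounded away from zero and infinity. In the drift design, read (4) as a density relative to $\bar P_0$, with $k/\omega\in\mathcal E$. The first trial's information is then $\|h_1/\sqrt\omega\|^2$.

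In Section 3, replace the constraint $\|r\|\le s$ by $\|\sqrt\omega\,r\|\le s$ and take $k=\epsilon\omega p$. Multiplication by $\omega$ preserves $\ker C$, so separation gives (6) with $\|h_1/\sqrt\omega\|$ in place of $\|h_1\|$. The rest of the lower bound is unchanged.

For attainment, replace $H$ by $\omega H$ inside the empirical mean in (11). The first-trial influence curve becomes $\omega(v-e)$. Under $\bar P_0$ its variance is $\|\sqrt\omega(v-e)\|^2$ and its covariance with $h_1$ is $\langle v-e,h\rangle$. Hence (13) holds with this variance.

**COROLLARY:** *In this setting, Theorems 1 and 3(a) hold with*

$$s(\kappa)=\min\{\|\sqrt\omega\,(v-Cv)\|:v\in\mathcal N,\ Cv\in\mathcal B(\kappa)\}.$$

*For the mean null, $s^2(\kappa)=\kappa^2E\{\omega(y-p)^2\}/\rho^2$.*

The attaining learner uses $\omega$, so the lower bound holds even when the change of population is known.

## 6. Illustration with the Dengue Vaccine Efficacy Trials

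For the CYD14 trial, Price et al. report vaccine efficacy of 55%, with a 95% interval of 49–61% from the estimated surrogate and 40–66% from the clinical outcome. On the log relative risk scale, the squared ratio of the widths is about 0.22. The later CYD15 trial enrolled about twice as many participants.

These trials used two-phase sampling and had a clear treatment effect, so we use $\rho=0.22$ only as a realistic magnitude. Table 1 evaluates our formulas for a hypothetical ineffective treatment with markers of this strength.

**Table 1.** Limiting behavior in the replicate design under the mean null, with $\rho=0.22$ and $z=1.96$.

| | $t=0.25$ | $t=1$ | $t=2$ |
|---|---|---|---|
| False-positive rate, targeted | 0.15 | 0.36 | 0.49 |
| False-positive rate, recentred (the minimum at full strength) | 0.07 | 0.14 | 0.22 |
| False-positive rate, either endpoint, using $\tilde Z$ | 0.05 | 0.05 | 0.05 |
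| $\Pr(Z^*>1.96\mid Z=1.96)$, targeted | 0.38 | 0.83 | 0.95 |
| $\Pr(\tilde Z>1.96\mid Z=1.96)$, recentred | 0.025 | 0.025 | 0.025 |

The fourth row follows from (14). If the first trial is a borderline false positive, a replicate of twice the size that treats the targeted surrogate as an ordinary outcome confirms it 95% of the time. The recentred surrogate with the corrected statistic does so at the nominal one-sided rate of 2.5%.

## 7. Discussion

A learned surrogate cannot in general both predict the outcome and satisfy the Prentice definition at the precision of a comparable trial. Theorems 1–3 give the exact size of the discrepancy. One practical consequence is that a published surrogate should be accompanied by $n$ and an estimate of $\|v-e\|^2$, so that users can correct their critical values.

The best construction depends on the intended use. Recentring gives independent confirmation in a replicate, but it relies on an unchanged marker distribution. When that distribution may drift, the targeted estimator of Price et al. is minimax for the mean null. This gives a reason for targeting that concerns future trials, in addition to the within-trial efficiency for which it was proposed.

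Our results are local and asymptotic, and they assume known randomization and complete data. They allow treatment to affect the markers without affecting the outcome, and a model that imposes full mediation may admit smaller bounds. For the distributional null, Theorem 4 concerns tilts of the outcome. Under other alternatives, the effect on $\psi_\gamma$ need not have the sign of the mean clinical effect. We have not treated attainment in Section 5.3 when $\omega$ must be estimated.
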